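# A SQUARE-ROOT LAW FOR UNIFORM TWO-LEVEL FACTORIAL DESIGNS WITH BINARY RESPONSE

Claude

*Autonomous unpublished manuscript*

***Abstract:*** In a $2^k$ experiment with binary response, let $\theta$ be the ratio of the largest to the smallest information weight. Mandal, Yang and Majumdar (2010) showed that the uniform design has D-efficiency at least $1/\theta$. We study how far this guarantee can be improved. For the main-effects model with logit or probit link, we obtain a lower bound on the D-criterion of the uniform design that is best possible for every $k$ and $\theta$. It implies an efficiency of at least $\theta^{-1/2}$. In the same setting, for fixed $\theta>1$ and $k\to\infty$, the worst-case efficiency is $\theta^{-1/2+(1/2+o(1))\sqrt{(\log k)/k}}$, and no design has a better worst case. For the main-effects model with log-log or complementary log-log link, the square-root bound can fail, but it holds up to a factor of $8$. With all two-factor interactions in the model, the worst-case efficiency tends to $1/\theta$ as $k\to\infty$ for all four links.

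*Key words and phrases:* D-efficiency, generalized linear model, log-concavity, maximin design, orthogonal array, uniform design.

## 1. Introduction

Screening experiments with a pass-or-fail response are commonly run with equal replication of all factor combinations. Under a generalized linear model, each combination carries an information weight that depends on the unknown parameters, so this uniform design need not be locally D-optimal in the sense of Chernoff (1953). An experimenter who cannot guess the parameters may still know roughly how much the weights vary. We ask what efficiency this knowledge guarantees.

Let $\theta$ be the ratio of the largest weight to the smallest. Mandal, Yang and Majumdar (2010, Section 5) proved that the uniform design has efficiency at least $1/\theta$, for any number of factors and any factorial model. They noted that the bound is conservative for two factors. The exact worst case for the $2^2$ main-effects model, over all weights in a given interval, was found by Yang, Mandal and Majumdar (2010); see also Yang, Mandal and Majumdar (2012). Tong, Volkmer and Yang (2014) solved the $2^2$ allocation problem analytically. For general $k$, Yang, Mandal and Majumdar (2016) characterized the optimal designs and examined robustness by simulation. Their characterization yields the further bound $q/2^k$ for a model with $q$ parameters. We know of no earlier improvement on $1/\theta$ that holds uniformly in $k$.

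These bounds treat the weights as free numbers. We use two more facts: the weights are generated by the linear predictor, and the weight functions of the usual links are log-concave.

For the main-effects model with logit or probit link, we find the sharp lower bound on the D-criterion of the uniform design for each $k$ and $\theta$. It raises the efficiency guarantee to $\theta^{-1/2}$. We show that no design can guarantee more for all $k$, and we find the rate at which this limit is approached. We then examine what survives for asymmetric links and for models with interactions.

Section 2 contains the notation and two lemmas used to construct examples. Section 3 treats the main-effects model with a symmetric link, Section 4 asymmetric links, and Section 5 interactions. Section 6 is a discussion. The proofs are in the appendix.

## 2. Preliminary Setup

For $x\in\{-1,1\}^k$, let $f(x)\in\{-1,1\}^q$ list the factorial effects in the model, including the intercept. In the main-effects model, $f(x)=(1,x_1,\ldots,x_k)'$ and $q=k+1$. The linear predictor is $\eta(x)=f(x)'\beta$, the success probability is $\mu(\eta)$, and the weight at $x$ is
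$$w(x)=\nu(\eta(x)),\qquad \nu=\frac{(\mu')^2}{\mu(1-\mu)}.$$
Put $w_m=\min_x w(x)$, $w_M=\max_x w(x)$ and $\theta=w_M/w_m$.

A design $p$ is a probability distribution on $\{-1,1\}^k$, and $u$ is the uniform design. We write $E_p$ for expectation under $p$, and $E$ for expectation under the uniform distribution. Define
$$M(p)=E_p[wff'],\qquad \Phi(p)=|M(p)|^{1/q},\qquad \operatorname{eff}(p)=\Phi(p)/\Phi^*,$$
where $\Phi^*=\max_p\Phi(p)$. Comparing the determinant with the trace gives
$$\Phi(p)\le E_pw\le w_M. \tag{2.1}$$
Since $M(u)\succeq w_mI$, this recovers $\operatorname{eff}(u)\ge1/\theta$. A D-optimal design $p$ puts mass at most $1/q$ on each point (Yang, Mandal and Majumdar (2016, Section 3.1)). Hence $M(p)\preceq(2^k/q)M(u)$, and
$$\operatorname{eff}(u)\ge q/2^k. \tag{2.2}$$

We call a link *log-concave* if $\nu$ is positive, nonconstant and log-concave on $\mathbb R$, and *symmetric* if $\nu$ is even. The four usual links are log-concave, and the logit and probit links are symmetric:

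- For the logit link, $\nu(t)=1/\{4\cosh^2(t/2)\}$.
- For the probit link, $\nu(t)=h(t)h(-t)$, where $h$ is the standard normal hazard rate. Then $(\log\nu)''=h'(t)+h'(-t)-2<0$, because $h'<1$ (Sampford (1953)).
- For the complementary log-log link, $(\log\nu)'=2-\psi(e^t)$, where $\psi(y)=y/(1-e^{-y})$ is convex with $\psi'>0$ for $y>0$. The log-log link replaces $t$ by $-t$.

Our examples rest on two lemmas.

**Lemma 2.1.** *Let the link be log-concave and $\theta>1$. Let $s(x)$ be a linear combination of the entries of $f(x)$ with minimum $0$ and maximum $1$. Then there is a sequence of parameter vectors, each with weight ratio $\theta$, along which $w(x)/w_M\to\theta^{-s(x)}$ for every $x$.*

Efficiency is continuous in the weights and unchanged by rescaling them. We may therefore use the weights $\theta^{-s(x)}$ to bound a worst-case efficiency from above.

**Lemma 2.2.** *Fix a model and positive weights $w$. Add $n$ factors that enter the model through main effects only and do not affect $w$. Then $\operatorname{eff}(u)\to Ew/w_M$ as $n\to\infty$.*

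An example that is unfavorable for $u$ limits every design, by the standard invariance argument (Kiefer (1975)). The average of the $2^k$ designs obtained from $p$ by interchanging factor levels is $u$. Since $\Phi$ is concave, one of these designs is no more efficient than $u$. Interchanging levels in $p$ is equivalent to changing signs in $\beta$, which preserves $w_m$ and $w_M$. Thus *every upper bound below on the worst-case efficiency of $u$ holds for all designs*.

## 3. Main-Effects Model with a Symmetric Link

Throughout this section the model is the main-effects model, and the link is symmetric and log-concave.

### 3.1 A sharp bound on the D-criterion

**Theorem 3.1.** *For every $k\ge1$ and every $\beta$,*
$$|M(u)|\ \ge\ w_mw_M\left(\frac{w_m^{1/k}+w_M^{1/k}}{2}\right)^{k(k-1)}. \tag{3.1}$$
*For every $k$ and every $\theta\geq 1$, the ratio of the left side to the right side has infimum $1$ over the parameter vectors with weight ratio $\theta$.*

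The right side of (3.1) is at least $(w_mw_M)^{(k+1)/2}$. Together with (2.1), this gives the square-root law.

**Corollary 3.1.** *For every $k$ and $\beta$, $\operatorname{eff}(u)\ge\theta^{-1/2}$.*

For weights known to lie between $0.14$ and $0.20$, Mandal, Yang and Majumdar (2010) obtained a guarantee of 70%. Corollary 3.1 raises it to 83.6%. The same guarantee is available without running the full factorial.

**Theorem 3.2.** *If $E_p[ff']=I$, in particular if $p$ is an orthogonal array of strength two, then $\operatorname{eff}(p)\ge\theta^{-1/2}$.*

### 3.2 The worst case for a given weight ratio

Let $e_k(\theta)$ be the infimum of $\operatorname{eff}(u)$ in the main-effects model over all $\beta$ with weight ratio $\theta$. By the invariance argument, it is also the maximin efficiency over all designs.

**Theorem 3.3.** *Let $\theta>1$.*

*(i) For every $k\ge1$,*
$$\frac1{k+1}\left(\frac{1+\theta^{-1/k}}2\right)^k\le e_k(\theta)\le(k+1)\left(\frac{1+\theta^{-1/k}}2\right)^k.$$

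*(ii) For fixed $\theta$, as $k\to\infty$,*
$$\log e_k(\theta)=-\frac{\log\theta}{2}\left\{1-(1+o(1))\sqrt{\frac{\log k}{k}}\right\}.$$
*In particular, $\inf_k e_k(\theta)=\theta^{-1/2}$.*

Part (i) describes, within a factor $k+1$, the passage from $\theta^{-1/2}$ to $2^{-k}$ when $\theta$ grows with $k$. Part (ii) and Theorem 3.2 show that, for fixed $\theta$, orthogonal arrays of strength two are asymptotically maximin among all designs. This includes Hadamard designs with only $k+1$ runs.

### 3.3 The worst case for given extreme weights

The examples for Theorem 3.3 lie in a tail of the link. If both extreme weights are given, rather than only their ratio, the answer depends on the link. Put
$$\delta=\min_x|\eta(x)|,\qquad L=\max_x|\eta(x)|,$$
so that $w_M=\nu(\delta)$ and $w_m=\nu(L)$.

**Theorem 3.4.** *Fix $0\le\delta<L$ and let*
$$\bar w=\min_{0\le v\le(L-\delta)/2}\frac{\nu(\delta+v)+\nu(L-v)}2 .$$
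*For every $k$ and every $\beta$ with these values of $\delta$ and $L$,*
$$|M(u)|\ge\bar w^{\,k-1}w_m(2\bar w-w_m).$$
*The infimum of $\operatorname{eff}(u)$ over such $\beta$ tends to $\bar w/w_M$ as $k\to\infty$. For the logit link,*
$$\bar w=\min\left\{\frac{w_m+w_M}2,\ \nu\!\left(\frac{\delta+L}2\right)\right\}.$$

Table 3.1: Efficiency of the uniform design under the logit main-effects model

| $(w_m,w_M)$ | Lower bound $1/\theta$ | Lower bound $\theta^{-1/2}$ | Worst case as $k\to\infty$ |
|---|---|---|---|
| $(0.14,\ 0.20)$ | 0.700 | 0.836 | 0.850 |
| $(0.05,\ 0.25)$ | 0.200 | 0.447 | 0.600 |
| $(0.01,\ 0.10)$ | 0.100 | 0.316 | 0.335 |

## 4. Asymmetric Links

Symmetry cannot be dropped from Corollary 3.1, but the exponent $1/2$ does not depend on it.

**Theorem 4.1.** *Consider the main-effects model with a log-concave link.*

*(i) For every $k\ge1$ and every $\beta$,*
$$|M(u)|\ge w_m^2\left(\frac{w_m+\sqrt{w_mw_M}}2\right)^{k-1}\qquad\text{and}\qquad\operatorname{eff}(u)\ge\frac{\theta^{-1/2}}{8}.$$

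*(ii) For fixed $\theta>1$,*
$$\frac{\theta^{-1}+\theta^{-1/2}}2\le\liminf_{k\to\infty}e_k(\theta)\le\limsup_{k\to\infty}e_k(\theta)\le\theta^{-1/2}.$$

*(iii) For the log-log and complementary log-log links, the last inequality is strict for all $\theta>1$ sufficiently close to $1$.*

## 5. General Case: Models with Interactions

Call a model *$r$-partite* if its factors can be divided into $r$ groups so that no interaction in the model involves two factors from the same group. The main-effects model is $1$-partite. A model with main effects and control-by-noise interactions is $2$-partite.

**Theorem 5.1.** *Let the link be log-concave and $\theta>1$.*

*(i) If the link is symmetric and the model is $r$-partite, then*
$$\operatorname{eff}(u)\ge\theta^{-(1-2^{-r})}.$$
*For each $r$, this is the infimum over all $k$, all $r$-partite models and all $\beta$ with weight ratio $\theta$.*

*(ii) For the model consisting of the intercept, all main effects and all two-factor interactions, the infimum of $\operatorname{eff}(u)$ over all $\beta$ with weight ratio $\theta$ tends to $1/\theta$ as $k\to\infty$.*

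Thus the bound of Mandal, Yang and Majumdar (2010) cannot be improved as a statement about all models, even when the weights must come from a logistic regression.

## 6. Discussion

The protection offered by equal replication depends on the model. For the logit and probit links, the best guarantee valid for all $k$ is $\theta^{-1/2}$ for main effects, $\theta^{-3/4}$ for the class of $2$-partite models, and $\theta^{-1}$ with all two-factor interactions.

The asymptotically least favorable main-effects experiments in Theorem 3.3(ii) have a simple form. Successes (or failures) are rare, of the order of $\sqrt{k/\log k}$ factors have equal small effects, and the others are inert. Under the uniform design the small effects nearly cancel. A design that sets most of them in the same direction gains a factor close to $\sqrt\theta$.

For small $k$ and large $\theta$, the bound (2.2) can exceed $\theta^{-1/2}$, and the larger of the two should be used. We have not determined $e_k(\theta)$ exactly for general finite $k$, nor its limiting value for the two log-log links.

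## Appendix

### *1. Proofs of Lemmas 2.1 and 2.2*

**(1)** The argument is that of Borel's growth lemma. After reflecting the axis if necessary, $\nu$ decreases strictly to $0$ on some half-line $[t_0,\infty)$. Define $t_j$ in this half-line by $\nu(t_j)=\theta^{-j}\nu(t_0)$, and put $\ell_j=t_{j+1}-t_j$. Since $\nu$ is positive and continuous, $\sum_j\ell_j=\infty$. Hence $\limsup_j\ell_j/\ell_{j-1}\ge1$. Concavity of $\log\nu$ gives
$$\theta^{-s}\le\frac{\nu(t_j+s\ell_j)}{\nu(t_j)}\le\theta^{-s\ell_j/\ell_{j-1}},\qquad 0\le s\le1.$$
The predictors $\eta(x)=t_j+\ell_js(x)$ have weight ratio $\theta$, and a subsequence has the required limit.

**(2)** Let $p$ be a design with full support on the original factors, with information matrix $M_0$. Its product with the uniform design on the new factors has information matrix $\operatorname{diag}(M_0,(E_pw)I_n)$. The criterion $\Phi$ of this product design therefore tends to $E_pw$. Taking $p$ uniform gives $\Phi(u)\to Ew$. Since $E_pw$ can be arbitrarily close to $w_M$, (2.1) gives $\Phi^*\to w_M$. $\Box$

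### *2. Proof of Theorem 3.1*

Since $\nu$ is even, we may identify $x$ with the pair $z=\pm(1,x_1,\ldots,x_k)'$ in $\{-1,1\}^{k+1}$. Then $M(u)=E[\nu(\beta'z)zz']$ with $z$ uniform. Permuting the $k+1$ coordinates of $\beta$, or changing their signs, leaves $\Phi(u)$, $\Phi^*$, $\delta$ and $L$ unchanged.

The case $\theta=1$ is trivial. For $\theta>1$ put
$$\lambda=\frac{\log\theta}{L-\delta},\qquad\gamma=\lambda\beta,\qquad A=\frac{\lambda(L+\delta)}2,\qquad B=\frac{\log\theta}2,\qquad w_0=\sqrt{w_mw_M}. \tag{A.1}$$
The minimum and maximum of $|\gamma'z|$ are $A-B$ and $A+B$. On $[\delta,L]$ the function $\log\nu$ lies above its chord, so
$$w\ge w_0\,e^{A-|\gamma'z|}. \tag{A.2}$$

The next lemma bounds the mean weight and a normalized determinant together, which is what allows an induction. The inductive step replaces two coefficients by their difference or their sum, as in the number-partitioning methods of Karmarkar and Karp (1982) and Korf (1998).

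**Lemma A.1.** *Let $k\ge1$ and $\gamma\in\mathbb R^{k+1}$. Put*
$$G=E\big[e^{-|\gamma'z|}zz'\big],\qquad g=Ee^{-|\gamma'z|},\qquad D=(|G|/g)^{1/k}.$$
*If real numbers $A,B$ satisfy $\min_z|\gamma'z|\le A-B$ and $\max_z|\gamma'z|\le A+B$, then*
$$g\ge e^{-A}\{\cosh(B/k)\}^k,\qquad D\ge e^{-A}\{\cosh(B/k)\}^{k-2}.$$

*Proof.* For $k=1$, the eigenvalues of $G$ are $e^{-\min|\gamma'z|}\ge e^{-A+B}$ and $e^{-\max|\gamma'z|}\ge e^{-A-B}$. Their arithmetic mean is $g$ and their harmonic mean is $D$, so both bounds hold.

Let $k\ge2$. Change signs so that $|\gamma'z|$ is smallest at $z=(1,\ldots,1)'$. There are $i\ne j$ with $\gamma_i\gamma_j\le0$, since otherwise changing one sign in $z$ would reduce $|\gamma'z|$. Put $d=\min\{|\gamma_i|,|\gamma_j|\}$.

Conditioning on $z_j=\pm z_i$ gives two problems with $k$ coordinates, in which $\gamma_i$ and $\gamma_j$ are replaced by the single coefficient $\gamma_i\pm\gamma_j$.

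- In the plus problem, the minimum is unchanged and the maximum decreases by $2d$. The hypothesis holds with $(A-d,\,B-d)$.
- In the minus problem, the maximum is unchanged. The minimum increases by at most $2d$, as is seen by changing the sign of the coordinate with the smaller absolute coefficient. The hypothesis holds with $(A+d,\,B-d)$.

With $c=\cosh\{(B-d)/(k-1)\}$, induction gives
$$g_\pm\ge e^{-A\pm d}c^{k-1},\qquad D_\pm\ge e^{-A\pm d}c^{k-3}. \tag{A.3}$$

Listing $z_i$ first, write
$$G_\pm=\begin{pmatrix}g_\pm&b_\pm'\\ b_\pm&C_\pm\end{pmatrix},\qquad S_\pm=C_\pm-\frac{b_\pm b_\pm'}{g_\pm}.$$
The matrices $S_\pm$ are positive definite of order $k-1$, and $|S_\pm|=D_\pm^{k-1}$. Replace $(z_i,z_j)$ by $((z_i+z_j)/2,(z_i-z_j)/2)$. This transformation has absolute determinant $1/2$ and takes $G$ to
$$\frac12\begin{pmatrix}g_+&0&b_+'\\0&g_-&b_-'\\b_+&b_-&C_++C_-\end{pmatrix}.$$
Hence $|G|=g_+g_-\,|(S_++S_-)/2|$. Also $g=(g_++g_-)/2$, so Minkowski's determinant inequality yields
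$$D^k\ge\frac{2g_+g_-}{g_++g_-}\left(\frac{D_++D_-}2\right)^{k-1}.$$
The right side is increasing in each of its four arguments. Substituting (A.3), with $P=c^{k-1}\cosh d$, gives
$$g\ge e^{-A}P,\qquad D^k\ge e^{-kA}P^{k-2}.$$
Finally, $P\ge\{\cosh(B/k)\}^k$ by convexity of $\log\cosh$, and $k-2\ge0$. $\Box$

Since $|G|=gD^k$, the lemma and (A.2) give
$$|M(u)|\ge w_0^{k+1}\{\cosh(B/k)\}^{k(k-1)},$$
which is (3.1).

For sharpness, take $1\le m\le k$ and $t=\theta^{-1/m}$. Let $N(x)$ count the entries $-1$ among $x_1,\ldots,x_m$. By Lemma 2.1 we may use the weights $w=t^{N(x)}$. Let $p_\rho$ make the factors independent, with $\Pr(x_j=-1)$ equal to $\rho$ for $j\le m$ and to $1/2$ otherwise. The distribution $\pi\propto p_\rho w$ is also a product distribution, so
$$|M(p_\rho)|=(E_{p_\rho}w)^{k+1}\prod_j\operatorname{Var}_\pi(x_j).$$
Thus
$$\Phi(p_\rho)=(1-\rho+\rho t)^m\left\{\frac{4\rho(1-\rho)t}{(1-\rho+\rho t)^2}\right\}^{m/(k+1)}. \tag{A.4}$$
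For $m=k$ and $\rho=1/2$, this gives $|M(u)|=t^k\{(1+t)/2\}^{k(k-1)}$, which is equality in (3.1). $\Box$

### *3. Proof of Theorem 3.2*

We may assume $\theta>1$. Put $a=(L+\delta)/2$, and choose $y\in\{-1,1\}^{k+1}$ with $\beta'y=\delta$. Write $\beta'z=U+V$, where $U$ collects the terms with $\beta_jy_j>0$. The absolute coefficients sum to $(L+\delta)/2$ in $U$ and to $(L-\delta)/2$ in $V$. Hence
$$|U|\le a,\qquad |V|\le a. \tag{A.5}$$
The inequalities $(a-U)(a-V)\ge0$ and $(a+U)(a+V)\ge0$ give $|U+V|\le a+UV/a$. Since $U$ and $V$ involve disjoint coordinates, $E_p[UV]=0$. With (A.2), we obtain
$$E_p|\gamma'z|\le A,\qquad E_p\log w\ge\tfrac12(\log w_m+\log w_M). \tag{A.6}$$

We now use a determinant inequality of Ball (1989). For any factorial model with $E_p[ff']=I$, it reads
$$\log\Phi(p)\ge E_p\log w. \tag{A.7}$$
For completeness, the Cauchy–Binet formula gives $|M(p)|=\sum_Sc_S\prod_{x\in S}w(x)$, where $S$ runs over sets of $q$ points and $c_S\ge0$ does not depend on $w$. Evaluating and differentiating at $w\equiv1$ shows that $\sum_Sc_S=1$ and $\sum_{S\ni x}c_S=qp(x)$. The weighted arithmetic-geometric mean inequality then gives (A.7).

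The theorem follows from (A.6), (A.7) and (2.1). $\Box$

### *4. Proof of Theorem 3.3*

**(1) Part (i).** Put $t=\theta^{-1/k}$ and $H=\{(1+t)/2\}^k$. By (3.1) and (2.1),
$$\operatorname{eff}(u)\ge H\{4t/(1+t)^2\}^{k/(k+1)}\ge tH.$$
This suffices if $t\ge1/(k+1)$. Otherwise $H\le e\,2^{-k}$, and (2.2) gives $\operatorname{eff}(u)\ge(k+1)H/e\ge H/(k+1)$.

For the upper bound, use the weights $t^{N(x)}$ with $m=k$. Consider the design that is uniform on the $k+1$ points with $N(x)\le1$, a type of design familiar from Poisson regression (Russell, Woods, Lewis and Eccleston (2009)). It has $\Phi=(4t)^{k/(k+1)}/(k+1)$. By (A.4), $\Phi(u)\le H(4t)^{k/(k+1)}$, so $\operatorname{eff}(u)\le(k+1)H$.

**(2) Upper bound in part (ii).** Put $\epsilon=\sqrt{(\log k)/k}$ and $B=(\log\theta)/2$. For large $k$, use (A.4) with $m=\lceil B/\epsilon\rceil$ and $t=\theta^{-1/m}$. First,
$$\Phi(u)\le e^{-B}\{\cosh(B/m)\}^m\le\exp\{-B+B^2/(2m)\}\le\exp(-B+B\epsilon/2).$$
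Next take $\rho=k^{-1/2}$. Since $t^\rho\le1-\rho+\rho t\le1$,
$$\Phi^*\ge\Phi(p_\rho)\ge t^{\rho m}(\rho t)^{m/(k+1)}=\exp\{-(1+o(1))B\epsilon/2\}.$$
Therefore
$$\log e_k(\theta)\le-B+(1+o(1))B\epsilon. \tag{A.8}$$
This step does not use symmetry of the link.

**(3) A nearly worst case has one dominant coefficient.** For each $k$, choose $\beta$ with weight ratio $\theta$ and $\operatorname{eff}(u)\le(1+1/k)e_k(\theta)$. Use the notation (A.1), and note that $A\ge B$. From here on, $k$ is large and implied constants depend only on $\theta$. Since $\Phi(u)\ge w_0$ and $\Phi^*\le w_M$, (A.8) implies
$$\Phi(u)\le w_0(1+O(\epsilon)),\qquad\Phi^*\ge w_M(1-O(\epsilon)). \tag{A.9}$$

The eigenvalues $\xi_i$ of $M(u)/Ew$ lie in $[1/\theta,\theta]$ and have mean $1$. Bessel's inequality gives
$$\sum_i(\xi_i-1)^2=\frac{2\sum_{i<j}(E[wz_iz_j])^2}{(Ew)^2}\le2\theta^2.$$
Hence $\sum_i\log\xi_i=O(1)$, that is,
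$$\log\Phi(u)=\log Ew+O(1/k). \tag{A.10}$$

Put $Z=A-|\gamma'z|\in[-B,B]$. We can write $w=w_0\exp\{Z+r(Z)\}$, where $r$ is concave and nonnegative on $[-B,B]$. Then
$$w/w_0\ge1+Z+\tfrac12e^{-B}Z^2+e^{-B}r(Z).$$
By (A.6), $EZ\ge0$. It follows from (A.9) and (A.10) that $EZ$, $EZ^2$ and $Er(Z)$ are all $O(\epsilon)$. In particular, $\Pr(|Z|\le B/2)\to1$. By concavity, $r\ge\frac14\max r$ on $[-B/2,B/2]$, so
$$\max r=O(\epsilon). \tag{A.11}$$

Permute coordinates and change signs so that all $\gamma_j\ge0$ and $\gamma_0$ is the largest. Put $S=\sum_{j\ge0}\gamma_j^2$ and $\sigma^2=S-\gamma_0^2$. Then $S\ge(A-EZ)^2\ge A^2/2$, and
$$2S\sigma^2\le2\Big(S^2-\sum_j\gamma_j^4\Big)=\operatorname{Var}\{(\gamma'z)^2\}\le E[Z^2(2A-Z)^2]\le9A^2EZ^2.$$
Thus $\sigma^2=O(\epsilon)$. Since $\gamma_0^2\ge(A-EZ)^2-\sigma^2$ and $A\ge B$, we get $\gamma_0\ge A-O(\epsilon)$. Also $\gamma_0\le A$ by (A.5). Therefore
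$$0\le A-\gamma_0=O(\epsilon),\qquad\sum_{j\ge1}\gamma_j=A+B-\gamma_0=B+O(\epsilon). \tag{A.12}$$

**(4) Lower bound in part (ii).** Write $\gamma'z=\gamma_0+Y$, where $z_0=1$ and $Y=\sum_{j\ge1}\gamma_jx_j$. By (A.12), $|Y|\le2B$ and $\gamma_0\ge B/2$. Since $EY^4\le3\sigma^4$, we have $\Pr(Y<-\gamma_0)=O(\epsilon^2)$. Hence (A.2) gives
$$Ew/w_0\ge Ee^{-Y}-e^{2B}\Pr(Y<-\gamma_0)\ge1+\sigma^2/2-O(\epsilon^2).$$
By (A.10),
$$\log\{\Phi(u)/w_0\}\ge\sigma^2/2-o(\epsilon). \tag{A.13}$$

Now let $p$ be D-optimal, let $\pi\propto pw$, and put $m_j=E_\pi x_j$. By (2.1) and (A.9),
$$E_p\log(w_M/w)\le\theta\,E_p(1-w/w_M)=O(\epsilon).$$
Since $\log(w_M/w)=B-Z-r(Z)$, (A.11) gives $E_p(B-Z)=O(\epsilon)$. The same holds under $\pi$, because $B-Z\ge0$ and $\pi\le\theta p$. On the other hand,
$$B-Z\ge B-A+\gamma_0+Y=\sum_{j\ge1}\gamma_j(1+x_j)-2(A-\gamma_0).$$
It follows that $\sum_{j\ge1}\gamma_j(1+m_j)=O(\epsilon)$.

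Let $J=\{j\ge1:1+m_j\le\epsilon\log k\}$. The coefficients $\gamma_j$ with $j\ge1$ and $j\notin J$ sum to $O(1/\log k)$. By (A.12) and the Cauchy–Schwarz inequality, $J$ is nonempty and
$$\sigma^2\ge(1-o(1))B^2/|J|.$$
Hadamard's inequality for the covariance matrix of $x$ under $\pi$ gives
$$\Phi^*\le w_M\prod_{j\ge1}(1-m_j^2)^{1/(k+1)}\le w_M(2\epsilon\log k)^{|J|/(k+1)}.$$
Thus $\log(w_M/\Phi^*)\ge(1-o(1))|J|\epsilon^2/2$. Adding (A.13), we obtain
$$B+\log\operatorname{eff}(u)\ge(1-o(1))\left(\frac{B^2}{2|J|}+\frac{|J|\epsilon^2}2\right)-o(\epsilon)\ge(1-o(1))B\epsilon.$$
Since $1/k=o(\epsilon)$, this matches (A.8). $\Box$

### *5. Proof of Theorem 3.4*

**Lemma A.2.** *Let $z$ be uniform on $\{-1,1\}^n$, with its coordinates divided into two blocks $z_{(1)}$ and $z_{(2)}$, one of which may be empty. Let $\bar w\ge c>0$. Suppose $w\ge c$, and that for every $z$ the average of the four values $w(\pm z_{(1)},\pm z_{(2)})$ is at least $\bar w$. Then*
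$$|E[wzz']|\ge\bar w^{\,n-2}c(2\bar w-c).$$

*Proof.* Decrease $w$, keeping $w\ge c$, until each of these averages equals $\bar w$. This cannot increase the determinant. Now
$$E[wzz']=\begin{pmatrix}\bar wI&C\\C'&\bar wI\end{pmatrix},\qquad C=E[h\,z_{(1)}z_{(2)}'],$$
where
$$h(z)=\frac14\sum_{s,t=\pm1}st\,\{w(sz_{(1)},tz_{(2)})-c\}.$$
We have $|h|\le\bar w-c$. By Bessel's inequality, the singular values $\tau_i$ of $C$ satisfy $\sum_i\tau_i^2\le(\bar w-c)^2$. The determinant is therefore
$$\bar w^{\,n}\prod_i(1-\tau_i^2/\bar w^2)\ge\bar w^{\,n-2}\{\bar w^2-(\bar w-c)^2\}.\qquad\Box$$

Apply the lemma with $n=k+1$, $c=w_m$, and the blocks defining $U$ and $V$ in (A.5). Put $s=\max\{|U|,|V|\}\le a$ and $t=\min\{|U|,|V|\}$. Under the four sign changes, $|\beta'z|$ takes each of the values $s-t$ and $s+t$ twice. Let $v=s-t-\delta$. Then
$$0\le v\le(L-\delta)/2,\qquad s+t=2s-\delta-v\le L-v.$$
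Since $\nu$ is nonincreasing on $[0,\infty)$, the average of the four weights is at least $\bar w$. This proves the determinant bound. With (2.1), it shows that the lower limit of the worst-case efficiency is at least $\bar w/w_M$.

Conversely, let $v$ attain the minimum defining $\bar w$, and take
$$\eta(x)=\frac{L+\delta}2+\left(\frac{L-\delta}2-v\right)x_1+\frac vm\sum_{j=2}^{m+1}x_j.$$
Its extreme values are $\delta$ and $L$. By the law of large numbers, $Ew\to\bar w$ as $m\to\infty$. Lemma 2.2 gives the matching upper limit.

For the logit link,
$$\frac{\nu(a-s)+\nu(a+s)}2=\frac{1+\cosh a\cosh s}{2(\cosh a+\cosh s)^2}.$$
The derivative with respect to $\cosh s$ has the sign of $\cosh^2a-2-\cosh a\cosh s$, which is decreasing in $s\ge0$. The minimum over $0\le s\le(L-\delta)/2$ is therefore at an endpoint. $\Box$

### *6. Proof of Theorem 4.1*

**(1)** Assume $\beta_j\ge0$ for $j\ge1$, and let $y$ maximize $w$. Divide the factors into two blocks according to the sign of $y_j$. Write
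$$\eta=\beta_0+as-bt,\qquad as=\sum_{y_j=1}\beta_jx_j,\qquad bt=-\sum_{y_j=-1}\beta_jx_j,$$
where $a$ and $b$ are the sums of the coefficients in the two blocks. Set $s=0$ if $a=0$, and $t=0$ if $b=0$.

The function $F(s,t)=\log\{\nu(\beta_0+as-bt)/w_m\}$ is concave on $[-1,1]^2$. It is nonnegative at the corners, hence on the whole square, and $F(1,1)=\log\theta$. Each $(s,t)$ is a convex combination of $(1,1)$ and a point of the square, with coefficient $(1+\min\{s,t\})/2$ on $(1,1)$. Hence
$$w\ge w_m\theta^{(1+\min\{s,t\})/2}.$$
Two of the four values $\min\{\pm s,\pm t\}$ are $\pm\min\{|s|,|t|\}$. The corresponding weights sum to at least $2w_m\sqrt\theta$. The average of all four is thus at least $\bar w=w_m(1+\sqrt\theta)/2$.

Lemma A.2, with $n=k$, gives $|E[wxx']|\ge\bar w^{\,k-1}w_m$. The Schur complement of this block in $M(u)$ is at least $w_m$, because $M(u)\succeq w_mI$. This proves the determinant bound, and so
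$$\operatorname{eff}(u)\ge\frac{\theta^{-1}+\theta^{-1/2}}2\left(\frac{2}{1+\sqrt\theta}\right)^{2/(k+1)}. \tag{A.14}$$
If $\sqrt\theta\le2^k$, the last factor is at least $1/4$. Otherwise (2.2) gives $\operatorname{eff}(u)\ge\theta^{-1/2}$. This proves (i). Part (ii) follows from (A.14) and (A.8).

**(2)** By reflection, it suffices to prove (iii) for the complementary log-log link. By the formula in Section 2, $\phi=\log\nu$ has a unique maximizer $t_0$, and $\phi''<0$ and $\phi'''<0$ everywhere. For $R>0$ there is a unique $c=c(R)$ with $\phi(c-R)=\phi(c+R)$. It is continuous in $R$, and $|c-t_0|<R$. Take
$$\eta=c+\tfrac34Rx_1+\tfrac14Rx_2 .$$
The weight $w_m$ occurs at both $c\pm R$, and $w_M$ at one of $c\pm R/2$. For $0\le s\le R$,
$$\Delta(s):=\phi(c+s)-\phi(c-s)=2\phi'(c)s+\tfrac13\phi'''(c)s^3+O(R^5).$$
Since $\Delta(R)=0$, we have $\Delta(R/2)=-\phi'''(c)R^3/8+O(R^5)$. The four log-weights differ by $O(R^2)$, so
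$$\log Ew=E\log w+O(R^4)=\log\sqrt{w_mw_M}-\tfrac14|\Delta(R/2)|+O(R^4).$$
Thus $Ew/w_M<\theta^{-1/2}$ for all small $R$. The ratio $\theta$ exceeds $1$, is continuous in $R$, and tends to $1$ as $R\to0$. It therefore takes every value sufficiently close to $1$ from above. Lemma 2.2 completes the proof. $\Box$

### *7. Proof of Theorem 5.1*

**(1)** Let $g=\log(w/w_m)\ge0$, and let $y$ maximize $w$. When the factors outside one group are fixed, $\eta$ is a main-effects predictor in that group. By (A.6), the average of $g$ over the group is at least half its maximum over the group. In particular, it is at least half the value obtained by setting that group as in $y$. Applying this to the $r$ groups in turn gives
$$Eg\ge2^{-r}g(y)=2^{-r}\log\theta.$$
The efficiency bound follows from (A.7) and (2.1).

For sharpness, take factors $x_{ij}$ with $1\le i\le m$ and $1\le j\le r$. Include all effects whose factors share the same index $i$. Grouping by $j$ shows that this model is $r$-partite. Put
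$$s(x)=1-\frac1m\sum_{i=1}^m\prod_{j=1}^r\frac{1+x_{ij}}2 .$$
Its extreme values are $0$ and $1$, and $E\theta^{-s}\to\theta^{-(1-2^{-r})}$ as $m\to\infty$. Adding main effects keeps the model $r$-partite, so Lemmas 2.1 and 2.2 give (i).

**(2)** Fix an even $m$, and put $\bar x=(x_1+\cdots+x_m)/m$. The function $s=1-\bar x^2$ lies in the span of the model and has extreme values $0$ and $1$. By Lemma 2.1 we may use $w=\theta^{-s}$, so that $w_M=1$. Convexity and $E\bar x^2=1/m$ give
$$\Phi(u)\le Ew\le\frac1\theta\left(1+\frac{\theta-1}m\right).$$

Take a design $p$ with full support on the first $m$ factors, and form its product with the uniform design on the rest. The information matrix is block diagonal. It has one fixed positive definite block, $k-m$ copies of a fixed positive definite block of order $m+1$, and $\binom{k-m}2$ diagonal entries equal to $E_pw$. Since $\binom{k-m}2/q\to1$, its criterion tends to $E_pw$, which can be arbitrarily close to $1$. Hence $\Phi^*\to1$.

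Letting $k\to\infty$ and then $m\to\infty$ bounds the upper limit of the worst-case efficiency by $1/\theta$. The lower bound $1/\theta$ holds for every $k$. $\Box$
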